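\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Kernel-Free Rates for Neural Operators on RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A neural operator reads its input function at finitely many points. For inputs in the unit ball of a reproducing kernel Hilbert space (RKHS), the known error bounds depend on the kernel and on its domain. We show that this dependence disappears exactly when the target is smoother than Lipschitz in the supremum norm. If a Hilbert-valued operator is of class $C^s$ with $s>1$, then a network with $N$ point evaluations and $N$ hidden neurons approximates it within $C_s(\log N)^{-\min\{s-1,\,s/2\}}$, for every normalized kernel on every compact domain. This order is optimal among all methods that use $N$ linear measurements. For $s\le 1$ no such bound exists. Least squares over these networks attains the corresponding minimax learning rate without knowing the kernel or the smoothness. For holomorphic operators the kernel-free rates are algebraic. For holomorphic functionals on the unit ball of $W_2^r([0,1]^d)$, $r>d/2$, we prove that the minimax risk is $n^{-2r/(2r+d)+o(1)}$.
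\end{abstract}

\section{Introduction}

This paper asks whether the cost of approximating and learning a nonlinear map on an RKHS ball has to depend on the kernel and the domain.

Networks that act on point values of a function go back to Chen and Chen \cite{chen} and underlie DeepONet \cite{lu}. Zhou, Suh, Cheng and Huo \cite{zhou} analyzed them for functionals on an RKHS ball that are H\"older continuous of order $s\le1$ in the supremum norm. They stressed that the architecture can be used when neither the kernel nor the domain is known. Their guarantees nevertheless depend on both. The input is first reconstructed uniformly by kernel interpolation, so the sampling points must make the power function small. For a Gaussian kernel on $[0,1]^d$ this takes exponentially many points in $d$.

We show that this cost is unavoidable for $s\le 1$ and vanishes for every $s>1$. A map that is slightly smoother than Lipschitz can be evaluated accurately from a number of well-placed points that does not depend on the kernel or the domain, even though those points may be far too few to reconstruct the input. We determine this number up to a constant factor in the exponent.

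\subsection{Related Works}

\subsubsection{Functionals of Finite Smoothness}
Logarithmic rates for functional networks were found by Mhaskar and Hahm \cite{mhaskar}. Lower bounds of the same type hold for $C^k$ operators, for parameters \cite{ls} and for data \cite{klm}; see the survey \cite{swz}. The upper bounds in \cite{zhou,shi,jiao} rest on a decay rate for the input class, such as that of the power function, of eigenvalues or of coordinates. Dimension-free bounds are available when the target is assumed to have a small Barron or variation norm \cite{barron,yang}. We assume only bounds on Fr\'echet derivatives.

\subsubsection{Holomorphic Operators}
Cohen and DeVore \cite{cd} showed that holomorphic maps preserve algebraic decay of Kolmogorov widths with the loss of one power, and Li and Zhang \cite{lz} made the loss arbitrarily small. Algebraic rates for neural operators are proved in \cite{hsz,adm}. Hoang, Wang and Zech \cite{hwz} determine minimax exponents under a uniform product law on a cube with algebraically decaying sides. These results also require quantitative decay of the input class.

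\subsubsection{Smooth Maps on Spaces of Continuous Functions}
It has long been known that uniform differentiability in the supremum norm is restrictive. Wells \cite{wells} proved that $c_0$ has no bump function with uniformly continuous derivative. H\'ajek \cite{hajek} and Choi, H\'ajek and Lee \cite{chl} proved compactness and weak sequential continuity theorems for uniformly differentiable maps on $c_0$ and $\mathcal L_\infty$ spaces. These are the closest qualitative predecessors of our main theorem, which gives sharp quantitative bounds on RKHS balls.

\subsection{Problem Formulation}
Let $\cX$ be a compact metric space and let $K$ be a Mercer kernel on $\cX$. Throughout, $K$ is \emph{normalized}, meaning that $K(x,x)\le1$. We write $\HK$ for its RKHS, $\langle\cdot,\cdot\rangle_K$ for the inner product, and $\cK$ for the unit ball. Thus $\|f\|_\infty\le\|f\|_K$. Outputs lie in a real separable Hilbert space $\cY$, and $\|F\|_{\cK}=\sup_{f\in\cK}\|F(f)\|$.

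\begin{definition}[Target classes]
Write $s>0$ as $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. The $C^s$ norm of a map is the largest of the numbers $\sup\|D^jF\|$, $0\le j\le k$, and the $\alpha$-H\"older constant of $D^kF$. Derivatives and distances refer to the supremum norm.
\begin{enumerate}
\item[(i)] $\cF_s$ is the set of maps from $\{f\in C(\cX):\|f\|_\infty<2\}$ to $\cY$ with $C^s$ norm at most $1$.
\item[(ii)] For $\rho>0$, $\cA_\rho$ is the set of maps $\cK\to\cY$ that extend holomorphically to
$\cK_\rho=\{f+h: f\in\cK,\ h\in C(\cX;\mathbb C),\ \|h\|_\infty<\rho\}$,
with values in the unit ball of the complexification of $\cY$.
\end{enumerate}
\end{definition}

For $s\le1$ and $\cY=\RR$, the first class is that of \cite{zhou} up to normalization, since H\"older functions extend from $\cK$ to $C(\cX)$.

\begin{definition}[Networks]
Let $\sigma$ be ReLU or tanh. The class $\cG_N$ consists of the maps
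\[
f\longmapsto\sum_{i=1}^N c_i\,\sigma\big(w_i\cdot f(\bar t)+b_i\big),\qquad f(\bar t)=(f(t_1),\dots,f(t_N)),
\]
with $\bar t\in\cX^N$, $c_i\in\cY$, $\sum_i\|c_i\|\le N$ and $\|w_i\|_1+|b_i|\le N$.
\end{definition}

We call $t_1,\dots,t_N$ the \emph{sensors}. Like the weights, they may depend on the target. For a finite set $\bar t$, let $P_{\bar t}$ be the orthogonal projection of $\HK$ onto the span of the sections $K_{t_i}=K(\cdot,t_i)$. Then $P_{\bar t}f$ is the minimal-norm interpolant of $f(\bar t)$. The power function and its optimal value are
\[
\epsilon_K(\bar t)=\sup_{x\in\cX}\|K_x-P_{\bar t}K_x\|_K,\qquad
\epsilon_K(N)=\inf_{|\bar t|\le N}\epsilon_K(\bar t).
\]
Constants $c,C>0$ may change from line to line. Unless we say otherwise, they depend only on their subscripts.

\subsection{Main Contributions}
The results for finite smoothness are governed by the exponent
\[
\theta(s)=\begin{cases}0,&0<s\le1,\\ s-1,&1<s\le2,\\ s/2,&s>2.\end{cases}
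\]
In the worst case over kernels and domains, the approximation error for $\cF_s$ has exact order $(\log N)^{-\theta(s)}$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The minimax squared risk from $n$ samples has exact order $(\log n)^{-2\theta(s)}$, and one estimator attains it for all $s$ (Theorem \ref{thm:erm}).

For holomorphic targets the same networks and the same estimator converge algebraically, with no decay assumption on the kernel. When the power function does decay algebraically, sensors adapted to the target gain a factor $N^{-1/2}$ over it (Theorem \ref{thm:hol}). On Sobolev balls we also determine the minimax learning exponent (Theorem \ref{thm:holstat}).

\subsection{Organization of this work}
Section \ref{sec:mot} gives examples. Sections \ref{sec:I} and \ref{sec:II} state the approximation theorems, and Section \ref{sec:stat} the statistical ones. Section \ref{sec:method} explains the method and states the lemmas. Section \ref{sec:end} concludes. The lemmas are proved in Appendix \ref{app:lem} and the theorems in Appendix \ref{app:main}.

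\section{Motivations}\label{sec:mot}
The three applications discussed in \cite{zhou} all supply targets that are smoother than Lipschitz.

\medskip\noindent\underline{\bf Example 1: Functional Regression}\medskip

Let $F(f)=g(\int\beta f\,d\nu)$ for a measure $\nu$ on $\cX$. If $g\in C^s$, then $F\in C\cF_s$, with $C$ depending only on $s$, $g$ and $\|\beta\|_{L^1(\nu)}$. For the logistic link, $F$ is also holomorphic.

\medskip\noindent\underline{\bf Example 2: Differential Equations}\medskip

Let $\cX$ be the closure of a bounded domain $\Omega\subset\RR^d$, and give $\cY=H_0^1(\Omega)$ the norm $\|\nabla u\|_{L^2}$. Fix a source $v$ of dual norm at most $1$, and let $u(f)$ solve $-\nabla\cdot(e^f\nabla u)=v$. On $\cK_1$ we have $\operatorname{Re}e^f\ge e^{-2}\cos1>1/14$. By the Lax--Milgram theorem and the holomorphy of inversion, $u/14\in\cA_1$. Theorem \ref{thm:upper} therefore gives networks of size $C\varepsilon^{-C}$ and error $\varepsilon$, with one absolute constant for all $d$, $\Omega$ and $K$.

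\medskip\noindent\underline{\bf Example 3: Distribution Regression}\medskip

The kernel mean embedding of a probability measure on $\cX$ lies in $\cK$. Here $\cX$ is the space of raw observations and often has very high dimension. For smooth $g,\psi$ and a probability measure $\nu$, the statistic $g(\int\psi(f(x))\,d\nu(x))$ of the embedding $f$ has a $C^s$ norm bounded independently of that dimension.

\section{Main Results I: Approximation on an Arbitrary RKHS}\label{sec:I}

\subsection{Kernel-Free Upper Bounds}
\begin{theorem}[Kernel-free approximation]\label{thm:upper}
Let $K$ be any normalized Mercer kernel on any compact metric space, and let $N\ge2$.
\begin{enumerate}
\item[(i)] \textbf{Finite smoothness.} If $s>1$ and $F\in\cF_s$, then some $\widehat G\in\cG_N$ satisfies
\[
\|F-\widehat G\|_{\cK}\le C_s(\log N)^{-\theta(s)}.
\]
\item[(ii)] \textbf{Holomorphy.} If $F\in\cA_\rho$, then some $\widehat G\in\cG_N$ satisfies
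\[
\|F-\widehat G\|_{\cK}\le C_\rho N^{-c_\rho}.
\]
\end{enumerate}
The constants do not depend on $K$, $\cX$ or $\cY$.
\end{theorem}

Neither the power function nor the conditioning of a Gram matrix enters the error or the bounds on the weights.

\subsection{A Matching Lower Bound}
The first rate is already sharp for a Gaussian kernel of fixed width.

\begin{theorem}[Optimality among linear encoders]\label{thm:lower}
Let $s,\ell>0$, $\cY=\RR$, and $K(u,v)=\exp(-|u-v|^2/2\ell^2)$ on $[0,1]^d$. If $N\ge2$ and $d\ge C_\ell\log N$, there is $F\in\cF_s$ such that
\[
\sup_{f\in\cK}|F(f)-G(Lf)|\ge c_s(\log N)^{-\theta(s)}
\]
for every linear map $L:\HK\to\RR^N$ and every function $G:\RR^N\to\RR$.
\end{theorem}

This covers networks of any depth and activation. It also covers basis expansions and the kernel embeddings of \cite{shi}, even when they are tailored to $F$.

\subsection{Comparison of Complexity Across Smoothness Classes}
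Table \ref{tab} inverts these bounds. A network on point values with $N$ nonzero weights uses at most $N$ sensors, and a scalar network in $\cG_N$ has at most $N^2+2N$ weights. The entries therefore apply to sensors and to parameters. By Theorem \ref{thm:erm} they also apply to training samples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Cost of a small error $\varepsilon$, in the worst case over kernels and domains.}\label{tab}
\begin{tabular}{|c|c|}
\hline
\textbf{Target}&\textbf{Cost}\\\hline
$C^s$, $0<s\le1$&unbounded; at least $e^{c_\ell d}$ for the Gaussian kernel, $d$ large\\\hline
$C^s$, $1<s\le2$&$\exp\{\Theta(\varepsilon^{-1/(s-1)})\}$\\\hline
$C^s$, $s>2$&$\exp\{\Theta(\varepsilon^{-2/s})\}$\\\hline
holomorphic&at most $C_\rho\,\varepsilon^{-C_\rho}$\\\hline
\end{tabular}
\end{table}

\begin{remark}[Role of the hypotheses]
The sensors must depend on the target: for fixed $\bar t$, the worst error over the functionals $f\mapsto f(x)$ is $\epsilon_K(\bar t)$. The same error arises for the inclusion of $\cK$ into $C(\cX)$, so $\cY$ cannot be an arbitrary Banach space. Smoothness in the RKHS norm would not suffice either. If $\dim\HK=\infty$, no finite set of linear measurements determines $\|f\|_K^2$ on $\cK$ with error below $1/2$.
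\end{remark}

\section{Main Results II: Holomorphic Operators on a Given RKHS}\label{sec:II}

Uniform reconstruction of the input gives an error of order $\epsilon_K(N)$ for Lipschitz targets. Holomorphic targets admit a faster rate.

\begin{theorem}[Beyond the power function]\label{thm:hol}
Suppose that $\epsilon_K(N)=O(N^{-a})$, and let $0<b<a$. There is a constant $C$, depending only on $K,\rho,a,b$, such that the following hold for all $F\in\cA_\rho$ and $N\ge1$.
\begin{enumerate}
\item[(i)] There is a probability measure $\mu$ on $\cX$ with
$\|F(f)-F(g)\|\le C\|f-g\|_{L^2(\mu)}$ for all $f,g\in\cK$.
\item[(ii)] There is a set $\bar t$ of at most $N$ sensors with $\|F-F\circ P_{\bar t}\|_{\cK}\le CN^{-a-1/2}$.
\item[(iii)] There is a network with these sensors, output weights in a subspace of dimension at most $N$, and one hidden layer of at most $CN^C$ neurons, whose error on $\cK$ is at most $CN^{-b-1/2}$.
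\end{enumerate}
\end{theorem}

It is noted in \cite{zhou} that H\"older continuity in some $L^2(\mu)$ implies H\"older continuity in the supremum norm. Part (i) is a converse for holomorphic maps.

\paragraph{Sobolev spaces.}
For $W_2^r([0,1]^d)$ with $r>d/2$, we have $a=r/d-1/2$ \cite{nt}.\footnote{The proof of the Sobolev theorem in \cite{zhou} uses the order $N^{-(2r-d)/d}$, which is that of the \emph{square} of the power function.} The exponent $a+1/2=r/d$ is optimal in (ii) and (iii). Indeed, a multiple of the inclusion into $L^2$ belongs to $\cA_\rho$, and its singular values have order $N^{-r/d}$.

\paragraph{Comparison with existing results.}
Part (iii) bounds the Kolmogorov widths of $F(\cK)$. For Sobolev balls this consequence also follows from \cite{lz} and the width estimates originating with Kashin \cite{kashin}. For general kernels it can gain half a power over \cite{lz}, which allows arbitrary Banach-valued maps. An example is the linear kernel on $\cX=\{x\in\ell^2:\sum_j j^{2a}x_j^2\le1\}$. There both $\epsilon_K(N)$ and the widths of $\cK$ in $C(\cX)$ have order $N^{-a}$.

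\section{Statistical Learning of Smooth RKHS Functionals}\label{sec:stat}

\subsection{Regression Setting and Empirical Risk Minimization}
Let $\cY=\RR$, and let $(f_i,Y_i)$, $1\le i\le n$, be independent draws from a law $\pi$ on $\cK\times[-1,1]$, where $n\ge2$. Put $F_\pi(f)=\EE[Y\mid f]$. The marginal $\pi_\cK$ is arbitrary. The risk of an estimator is
\[
\mathcal R_\pi(\widehat F)=\EE\|\widehat F-F_\pi\|^2_{L^2(\pi_\cK)}.
\]
Let $\widehat F_n$ minimize the empirical squared error over $\cG_N$ with $N=\lceil n^{1/8}\rceil$, after clipping outputs to $[-1,1]$. The minimization includes the sensors, so the training functions must be available for evaluation anywhere. A new input is read only at the selected sensors. The estimator uses no information about $K$, $s$ or $\rho$.

\begin{theorem}[Kernel-free learning]\label{thm:erm}
For every normalized kernel,
\[
\mathcal R_\pi(\widehat F_n)\le
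\begin{cases}C_s(\log n)^{-2\theta(s)},&\text{if }F_\pi\in\cF_s,\\ C_\rho n^{-c_\rho},&\text{if }F_\pi\in\cA_\rho.\end{cases}
\]
Conversely, take the Gaussian kernel of Theorem \ref{thm:lower} with $d\ge C_\ell\log n$. For every estimator $\widehat F$ there is a law with $F_\pi\in\cF_s$ and noiseless responses such that $\mathcal R_\pi(\widehat F)\ge c_s(\log n)^{-2\theta(s)}$.
\end{theorem}

\subsection{Learning Rates for Holomorphic Functionals}
\begin{theorem}[Minimax exponent]\label{thm:holstat}
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem \ref{thm:hol}, there are an estimator and a constant $C$, depending only on $K,\rho,a,b$, such that
$\mathcal R_\pi(\widehat F)\le Cn^{-(2b+1)/(2b+2)}$ whenever $F_\pi\in\cA_\rho$.
\item[(ii)] If $\HK=W_2^r([0,1]^d)$ with equivalent norms and $r>d/2$, then for every $\rho>0$,
\[
\inf_{\widehat F}\ \sup_{\pi:\,F_\pi\in\cA_\rho}\mathcal R_\pi(\widehat F)=n^{-\frac{2r}{2r+d}+o(1)}.
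\]
\end{enumerate}
\end{theorem}

The exponent in (ii) is the classical one for estimating a single function in the Sobolev ball. For Gaussian and inverse multiquadric kernels on a fixed cube, every $a>0$ is admissible, and the minimax risk is at most $n^{-1+o(1)}$.

\section{Overview of Method and Proof Strategy}\label{sec:method}

We replace the target by its average under Gaussian noise with covariance $K$. This average has two properties that make it easy to turn into a network. The main difficulty is to show that averaging changes the target little. The noise is small at each point, but its supremum norm has no bound that is uniform over kernels.

We use two theorems of Grothendieck; see \cite[Sections 2 and 5]{pisier}.
\begin{enumerate}
\item[(G1)] For every bounded linear map $L$ from $C(\cX)$ to a Hilbert space, there is a probability measure $\mu$ on $\cX$ with $\|Lh\|\le2\|L\|\,\|h\|_{L^2(\mu)}$ for all $h$.
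\item[(G2)] For every bounded bilinear form $A$ on $C(\cX)$ and every finite family $(\phi_j)$, we have $|\sum_jA(\phi_j,\phi_j)|\le K_G\|A\|\,\|\sum_j\phi_j^2\|_\infty$, where $K_G<2$.
\end{enumerate}

\subsection{From Surrogates to Networks}
\begin{definition}
Let $m\in\NN$ and $\Lambda\ge e^m$. A map $G:\cK\to\cY$ is an \emph{$(m,\Lambda)$-surrogate} if it has the following two properties.
\begin{enumerate}
\item[(S1)] There are vectors $e_f$ in a Hilbert space with $\langle e_f,e_g\rangle=\exp(m\langle f,g\rangle_K)$, and an operator $T$ with Hilbert--Schmidt norm $\|T\|_{\HS}\le\Lambda$, such that $G(f)=Te_f$.
\item[(S2)] There is a probability measure $\mu$ on $\cX$ with $\|G(f)-G(g)\|\le\Lambda\|f-g\|_{L^2(\mu)}$ for all $f,g\in\cK$.
\end{enumerate}
\end{definition}

The first property supplies the neurons, through a greedy argument in the style of \cite{barron}. The second supplies the sensors, through regularized random quadrature as in \cite{bach}.

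\begin{lemma}\label{lem:net}
Let $G$ be an $(m,\Lambda)$-surrogate and let $0<\eta\le1$. If $N\ge C(\Lambda/\eta)^9$, then some $\widehat G\in\cG_N$ satisfies $\|G-\widehat G\|_\cK\le C\eta$.
\end{lemma}

\subsection{Gaussian Averages of Smooth Maps}
In this subsection $\HK$ has a finite orthonormal basis $(\phi_j)$. Let $Z,Z_1,Z_2,\dots$ be independent copies of $\sum_jg_j\phi_j$, where the $g_j$ are independent standard Gaussians. For $\Phi:C(\cX)^m\to\cY$, put
\[
G_\Phi(f)=\EE\,\Phi(f+Z_1,\dots,f+Z_m).
\]
We consider continuously differentiable $\Phi$ satisfying, for some $B\ge1$ and all $z,h$,
\begin{equation}\label{eq:Phi}
\|\Phi(z)\|\le B,\qquad\|D\Phi(z)(h,\dots,h)\|\le B\|h\|_\infty.
\end{equation}

\begin{lemma}\label{lem:gauss}
If \eqref{eq:Phi} holds, then $G_\Phi$ is an $(m,2Be^m)$-surrogate.
\end{lemma}

\begin{lemma}\label{lem:jackson}
Let $s>1$, $F\in\cF_s$ and $m\in\NN$. There is $\Phi$ satisfying \eqref{eq:Phi} with $B=C_s$ such that $\|F-G_\Phi\|_\cK\le C_sm^{-\theta(s)}$.
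\end{lemma}

Lemma \ref{lem:jackson} is the central estimate. For $s\le2$ we pass each noisy copy through a sine. This makes it bounded and distorts its mean in a way that can be undone pointwise. Averaging the copies then gives a martingale with $m$ steps of size $O(1/m)$, and each step costs $O(m^{-s})$. This explains the exponent $s-1$ and the threshold $s=1$. For $s>2$ we use (G2) to write the generator of the heat semigroup as a bounded combination of second derivatives in bounded directions.

\subsection{Expansions of Holomorphic Maps}
The next lemma is a multilinear form of (G1); compare \cite{bpv}. We include its short proof.

\begin{lemma}\label{lem:multi}
Let $A:C(\cX)^k\to\cY$ be bounded, symmetric and $k$-linear, and let $\psi_j\in C(\cX)$ satisfy $\sum_j\psi_j^2\le\delta^2$ pointwise. Then
\begin{equation}\label{eq:HS}
\sum_{j_1,\dots,j_k}\|A(\psi_{j_1},\dots,\psi_{j_k})\|^2\le(2\delta)^{2k}\|A\|^2.
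\end{equation}
If $k\ge1$, there is also a probability measure $\mu$ such that
\begin{equation}\label{eq:multiLip}
\|A(u,\dots,u)-A(v,\dots,v)\|\le2k(2\delta)^{k-1}\|A\|\,\|u-v\|_{L^2(\mu)}
\end{equation}
whenever $u$ and $v$ have the form $\sum_jz_j\psi_j$ with $\|z\|_2\le1$.
\end{lemma}

We combine it with localization as in \cite{cd} and a pointwise weighted summability condition in the spirit of \cite{bcm}.

\begin{lemma}\label{lem:feat}
Under the assumptions of Theorem \ref{thm:hol}, assertion (i) of that theorem holds. Moreover, there is a bounded Borel map $\varphi:\cK\to\ell^2$ with
\begin{equation}\label{eq:tail}
\sup_{f\in\cK}\sum_{j>N}\varphi_j(f)^2\le CN^{-2b},\qquad N\ge1,
\end{equation}
such that every $F\in\cA_\rho$ can be written as $F=T\varphi$ with $\|T\|_{\HS}\le C$. Both $\varphi$ and $C$ depend only on $K,\rho,a,b$.
\end{lemma}

\subsection{Hard Functionals}
In the lower bound, one part of the input selects which value of another part is returned. The exponent $\theta(s)$ measures the cost of making this selection smoothly.

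\begin{lemma}\label{lem:bump}
Let $s>0$ and $M\ge2$. There are $D\le CM$, points $y_1,\dots,y_M\in\RR^D$ with $\|y_i\|_2\le1/4$, and functions $\chi_i:\RR^D\to\RR$ with $\chi_i(y_j)=\delta_{ij}$, such that
\[
\Psi(y,x)=\sum_{i=1}^Mx_i\chi_i(y)
\]
has $C^s$ norm at most $C_s(\log M)^{\theta(s)}$ on $\{(y,x)\in\RR^{D+M}:\|(y,x)\|_\infty<2\}$.
\end{lemma}

\section{Remarks, Conclusions and Future Work}\label{sec:end}
Point-evaluation networks admit guarantees for $\cF_s$ that are uniform over kernels and domains if and only if $s>1$. In that range one hidden layer attains the optimal order, for approximation and for learning.

Theorem \ref{thm:upper}(i) is sharp in the worst case over kernels. A fixed kernel in low dimension can allow faster asymptotic rates, and a sharp formula for each individual kernel when $s>1$ would be of interest. We have not determined the best exponent $c_\rho$, or the least number of neurons in Theorem \ref{thm:hol}(iii). The learning results also assume exact empirical risk minimization. Since the proof draws its sensors from a measure determined by derivatives of the target, it is natural to ask whether gradient-based training can find them efficiently.

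\appendix
\section{Proof of Supporting Lemmas}\label{app:lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:net}]
Put $R=\Lambda/\eta$, so that $R\ge\Lambda\ge e^m$.

\emph{Step 1: ridge functions.} Set $T_0=T$. As long as some $g_j\in\cK$ satisfies $\|T_{j-1}e_{g_j}\|>\eta$, put
\[
y_j=\frac{T_{j-1}e_{g_j}}{\|e_{g_j}\|^2},\qquad T_j=T_{j-1}-y_j\langle e_{g_j},\cdot\rangle.
\]
The operator $T_j$ is $T_{j-1}$ composed with the projection onto $e_{g_j}^\perp$. Since $1\le\|e_{g_j}\|^2\le e^m$, each step lowers the squared Hilbert--Schmidt norm by at least $\eta^2e^{-m}$, and $\|y_j\|\le\Lambda$. The process stops after $J\le R^3$ steps, and then
\begin{equation}\label{eq:ridge}
\Big\|G(f)-\sum_{j\le J}y_j\exp(m\langle g_j,f\rangle_K)\Big\|\le\eta,\qquad f\in\cK.
\end{equation}

\emph{Step 2: sensors.} Let $N_0=\lceil R^4\rceil$ and $\lambda=N_0^{-1/2}$. Define operators on $\HK$ by
\[
\Sigma=\int K_x\otimes K_x\,d\mu(x),\qquad\widehat\Sigma=\frac1{N_0}\sum_{i\le N_0}K_{t_i}\otimes K_{t_i}.
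\]
For independent $t_i\sim\mu$ we have $\EE\|\Sigma-\widehat\Sigma\|_{\HS}^2\le1/N_0$. We can therefore fix points with $\Sigma\preceq\widehat\Sigma+\lambda$. The operator $Q=(\widehat\Sigma+\lambda)^{-1}\widehat\Sigma$ maps $\cK$ into itself, and $I-Q=\lambda(\widehat\Sigma+\lambda)^{-1}$. For $f\in\cK$,
\[
\|f-Qf\|_{L^2(\mu)}^2=\langle\Sigma(f-Qf),f-Qf\rangle_K\le\lambda^2\langle(\widehat\Sigma+\lambda)^{-1}f,f\rangle_K\le\lambda.
\]
By (S2), $\|G(f)-G(Qf)\|\le\Lambda\sqrt\lambda\le\eta$. With $u_j=(\widehat\Sigma+\lambda)^{-1}g_j$,
\[
\langle g_j,Qf\rangle_K=\frac1{N_0}\sum_iu_j(t_i)f(t_i)=:v_j\cdot f(\bar t).
\]
Here $\|v_j\|_1\le\|u_j\|_K\le1/\lambda\le2R^2$, and $|v_j\cdot f(\bar t)|\le1$ on $\cK$. Applying \eqref{eq:ridge} at $Qf$ shows that $G(f)$ is within $2\eta$ of $\sum_jy_j\exp(m\,v_j\cdot f(\bar t))$.

\emph{Step 3: the activation.} Let $H(u)=\sigma(u+\frac12)-\sigma(u-\frac12)$ for ReLU, and $H=(1+\sigma)/2$ for tanh. In both cases $|H(u)-\mathbf 1_{u\ge0}|\le e^{-|u|}$. Put $q=\lceil R^6\rceil$ and $z_i=-1+2i/q$. The function $e^{mz}$ is $R^2$-Lipschitz on $[-1,1]$. Comparison with a step function gives, on that interval,
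\[
\Big|e^{mz}-e^{-m}-\sum_{i=1}^q(e^{mz_i}-e^{mz_{i-1}})H\big(q(z-z_i)\big)\Big|
\le\frac{2R^2}q\Big(1+\sum_ie^{-q|z-z_i|}\Big)\le\frac{CR^2}q.
\]
Substituting this into the sum from Step 2 adds an error of at most $CJ\Lambda R^2/q\le C\eta$. Constants are multiples of the neuron $\sigma(1)$. The resulting network has $O(R^4)$ sensors and $O(R^9)$ neurons, with $\|w_i\|_1+|b_i|=O(R^8)$ and $\sum_i\|c_i\|=O(R^5)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:gauss}]
Write $\mathbf Z=(Z_1,\dots,Z_m)$ and
\[
e_f=\exp\Big(\sum_{i\le m}\langle f,Z_i\rangle_K-\frac m2\|f\|_K^2\Big)\in L^2(\mathbb P).
\]
This is the density of the Gaussian law shifted by $(f,\dots,f)$, and $\EE[e_fe_g]=\exp(m\langle f,g\rangle_K)$. Hence $G_\Phi(f)=Te_f$, where $Te=\EE[e\,\Phi(\mathbf Z)]$. Since $\|T\|_{\HS}^2=\EE\|\Phi(\mathbf Z)\|^2\le B^2$, (S1) holds.

The map $Lh=D\Phi(\mathbf Z)(h,\dots,h)$ has norm at most $B$ from $C(\cX)$ to the Hilbert space $L^2(\mathbb P;\cY)$. Let $\mu$ be given by (G1). For $f\in\cK$ and $h\in\HK$, differentiate under the expectation and then change measure:
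\[
\|DG_\Phi(f)h\|=\|\EE[e_f\,Lh]\|\le e^{m/2}\|Lh\|\le2Be^{m/2}\|h\|_{L^2(\mu)}.
\]
Integration along segments in $\cK$ gives (S2).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:jackson}]
Let $\psi\in C_c^\infty(\RR)$ satisfy $|\psi|\le3/2$. The $j$th derivative of $f\mapsto\psi\circ f$ on $C(\cX)$ is $(h_1,\dots,h_j)\mapsto\psi^{(j)}(f)h_1\cdots h_j$, which has norm at most $\|\psi^{(j)}\|_\infty$. By the chain rule,
\[
\widetilde F(f)=F(\psi\circ f)
\]
is defined on all of $C(\cX)$ and has $C^s$ norm at most $C_{s,\psi}$. We fix one $\psi$ in each of the two cases.

\medskip\noindent\underline{\bf The case $1<s\le2$}\medskip

Choose $\psi=\arcsin$ on $[-\sin1,\sin1]$. Then $\widetilde F(\sin f)=F(f)$ for $f\in\cK$. With $\kappa(x)=K(x,x)$, define
\[
\Phi(z_1,\dots,z_m)=\widetilde F\Big(\frac1m\sum_{i\le m}e^{\kappa/2}\sin z_i\Big),
\]
where the operations inside the brackets are pointwise. This satisfies \eqref{eq:Phi} with $B=C_s$.

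Fix $f\in\cK$. Since $Z_i(x)$ is centered Gaussian with variance $\kappa(x)$, the random functions
\[
\xi_i=e^{\kappa/2}\sin(f+Z_i)-\sin f
\]
are independent and centered, with $\|\xi_i\|_\infty\le3$. Put $X_i=\sin f+m^{-1}\sum_{j\le i}\xi_j$. Taylor's formula gives
\[
\|\widetilde F(X_i)-\widetilde F(X_{i-1})-m^{-1}D\widetilde F(X_{i-1})\xi_i\|\le C_sm^{-s}.
\]
The linear term has mean zero by independence. Summing over $i$, we obtain
\[
\|G_\Phi(f)-F(f)\|=\|\EE\widetilde F(X_m)-\widetilde F(X_0)\|\le C_sm^{1-s}.
\]

\medskip\noindent\underline{\bf The case $s>2$}\medskip

Choose $\psi(u)=u$ on $[-1,1]$, so that $\widetilde F=F$ on $\cK$. For maps $V:C(\cX)\to\cY$, write $\|V\|=\sup_f\|V(f)\|$ and put
\[
S_tV(f)=\EE V(f+\sqrt tZ),\qquad\Delta V(f)=\sum_jD^2V(f)(\phi_j,\phi_j).
\]
The $S_t$ are commuting contractions. If $V$ has finite $C^r$ norm for some $r>2$, the finite-dimensional heat equation gives
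\begin{equation}\label{eq:heat}
(S_t-I)V=\frac12\int_0^tS_u\Delta V\,du.
\end{equation}

We have $\sum_j\phi_j^2\le1$. By (G2) and duality, $\sum_j\phi_j\otimes\phi_j$ has projective norm less than $2$ in $C(\cX)\otimes C(\cX)$. It is therefore a finite sum $\sum_lc_lu_l\otimes v_l$ with $\|u_l\|_\infty,\|v_l\|_\infty\le1$ and $\sum_l|c_l|\le2$. Polarizing with $(u_l\pm v_l)/2$ yields a finite representation
\begin{equation}\label{eq:lap}
\Delta V=\sum_la_lD^2V(\zeta_l,\zeta_l),\qquad\|\zeta_l\|_\infty\le1,\quad\sum_l|a_l|\le4.
\end{equation}
In particular, $\|\Delta V\|_{C^{r-2}}\le4\|V\|_{C^r}$ for $r>2$.

Write $s=2J+\beta$ with an integer $J\ge1$ and $0<\beta\le2$. The map $V=\Delta^{J-1}\widetilde F$ has $C^{2+\beta}$ norm at most $C_s$. Applying \eqref{eq:heat} $J$ times gives
\begin{equation}\label{eq:iter}
\|(I-S_t)^{J+1}\widetilde F\|\le t^J\|(I-S_t)\Delta V\|.
\end{equation}
To bound the last factor we discretize \eqref{eq:lap}. For $0<h\le1$, let
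\[
\Delta_hV(f)=h^{-2}\sum_la_l\big(V(f+h\zeta_l)+V(f-h\zeta_l)-2V(f)\big).
\]
Symmetric second differences of a $C^\beta$ map are $O(h^\beta)$, because $\beta\le2$. Since $\Delta$ commutes with translations,
\[
\|\Delta\Delta_hV\|=\|\Delta_h\Delta V\|\le C_sh^{\beta-2}.
\]
For $g(u)=V(f+u\zeta_l)$ we also have
\[
g(h)+g(-h)-2g(0)-h^2g''(0)=\int_0^h(h-u)\big(g''(u)+g''(-u)-2g''(0)\big)\,du.
\]
As $g''\in C^\beta$, this gives $\|\Delta_hV-\Delta V\|\le C_sh^\beta$. Applying \eqref{eq:heat} to $\Delta_hV$, we conclude that
\[
\|(I-S_t)\Delta V\|\le2\|\Delta V-\Delta_hV\|+\frac t2\|\Delta\Delta_hV\|\le C_s(h^\beta+th^{\beta-2}).
\]
Take $t=1/m$ and $h=\sqrt t$. Then \eqref{eq:iter} is at most $C_sm^{-s/2}$.

Finally, let $W=\sum_{i=0}^J(I-S_t)^i\widetilde F$ and $\Phi(z)=W(m^{-1}\sum_iz_i)$. Both $W$ and $DW$ are bounded by $C_s$, so \eqref{eq:Phi} holds. The proof is completed by the identity
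\[
G_\Phi=S_tW=\widetilde F-(I-S_t)^{J+1}\widetilde F.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:multi}]
Inequality \eqref{eq:HS} is trivial for $k=0$. Suppose it holds for $k-1$. Then
\[
Lh=\big(A(h,\psi_{j_2},\dots,\psi_{j_k})\big)_{j_2,\dots,j_k}
\]
maps $C(\cX)$ into $\ell^2(\cY)$ with norm at most $(2\delta)^{k-1}\|A\|$. By (G1), there is $\mu$ with
\[
\|Lh\|\le2(2\delta)^{k-1}\|A\|\,\|h\|_{L^2(\mu)}.
\]
Squaring and summing over $h=\psi_j$ proves \eqref{eq:HS} for $k$.

The series for $u$ and $v$ converge uniformly by Cauchy--Schwarz. The difference in \eqref{eq:multiLip} telescopes into $k$ terms $A(u-v,w_2,\dots,w_k)$ with $w_i\in\{u,v\}$. Expanding the $w_i$ and applying Cauchy--Schwarz bounds each term by $\|L(u-v)\|$.
\end{proof}

We record the Cauchy estimates used below. If $F\in\cA_\rho$ and $g\in\cK$, then
\begin{equation}\label{eq:taylor}
F(g+h)=\sum_{k\ge0}A_k^g(h,\dots,h)\quad(\|h\|_\infty<\rho),\qquad\|A_k^g\|\le\frac{k^k}{k!\,\rho^k}\le\Big(\frac e\rho\Big)^k,
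\end{equation}
with symmetric multilinear maps $A_k^g$. When evaluating $F$ on $\cK$, we restrict these maps to real arguments and take real parts, so that they are $\cY$-valued.

\begin{proof}[\bf Proof of Lemma \ref{lem:feat}]
Constants may depend on $K,\rho,a,b$.

\emph{Step 1: coordinates.} List nearly optimal sensor sets of sizes $1,2,4,\dots$ one after another. Orthonormalize their kernel sections in this order, omitting dependent ones. The resulting system satisfies
\[
K(x,x)-\sum_{j\le N}\phi_j(x)^2\le CN^{-2a},
\]
so it is an orthonormal basis of $\HK$. Fix $b<b_1<b_2<a$. Summation over dyadic blocks shows that $\sum_jj^{2b_2}\phi_j^2$ is bounded on $\cX$. For a small $\tau>0$, the functions $\psi_j=\tau j^{b_2}\phi_j$ therefore satisfy $\sum_j\psi_j^2\le\delta^2$, where $\delta=\rho/(8e)$. Write $f=\sum_jz_j(f)\psi_j$.

Let $q=b_1/b>1$, and choose $D\ge1$ with $\sum_j(Dj)^{-q}\le1/2$. Define
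\[
\|f\|_*^2=\sum_j(Dj)^{2b_1}z_j(f)^2.
\]
Then $\|z(f)\|_2\le\|f\|_*$ and $\|f\|_\infty\le\delta\|f\|_*$. Since $b_1<b_2$, the ball $\cK$ is totally bounded in this norm. Partition it into Borel sets $E_1,\dots,E_J$, with points $g_l\in\cK$ such that $\|f-g_l\|_*\le1/2$ on $E_l$.

\emph{Step 2: the measure.} Let $\mu_{l,k}$ be the measure that Lemma \ref{lem:multi} provides for $A_k^{g_l}$, and put $\mu=J^{-1}\sum_{l\le J}\sum_{k\ge1}2^{-k}\mu_{l,k}$. Suppose $f,g\in\cK$ are both within $\|\cdot\|_*$-distance $1$ of $g_l$. Since $2\delta e/\rho=1/4$, \eqref{eq:multiLip} and \eqref{eq:taylor} give
\[
\|F(f)-F(g)\|\le\delta^{-1}\sum_{k\ge1}k4^{-k}(J2^k)^{1/2}\|f-g\|_{L^2(\mu)}\le C\|f-g\|_{L^2(\mu)}.
\]
This applies to every pair in $\cK$ with $\|f-g\|_*\le1/2$. Subdividing a segment extends it to all pairs.

\emph{Step 3: the features.} For a word $\nu=(j_1,\dots,j_k)$, $k\ge0$, put $z_\nu=\prod_iz_{j_i}$ and $\omega_\nu=\prod_i(Dj_i)$. Define
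\[
\varphi_{l,\nu}(f)=\mathbf 1_{E_l}(f)\,z_\nu(f-g_l).
\]
By \eqref{eq:taylor}, $F=T\varphi$, where column $(l,\nu)$ of $T$ is $A_k^{g_l}(\psi_{j_1},\dots,\psi_{j_k})$. By \eqref{eq:HS}, $\|T\|_{\HS}^2\le J\sum_k16^{-k}\le2J$. Furthermore,
\[
\sum_{l,\nu}\omega_\nu^{2b_1}\varphi_{l,\nu}(f)^2\le\sum_{k\ge0}4^{-k}\le2,\qquad\sum_{l,\nu}\omega_\nu^{-q}\le2J.
\]
Order the coordinates by increasing $\omega_\nu$. The second inequality shows that the $N$th weight is at least $(N/2J)^{1/q}$. The first then gives \eqref{eq:tail}. It also gives $\|\varphi(f)\|^2\le2$.
\end{proof}

The remaining lemma and the lower bounds use a standard fact about codes. If $M\ge2$ and $D\ge16\log M$, then $\{0,1\}^D$ contains $M$ points at pairwise Hamming distance at least $D/4$. Indeed, two independent uniform points fail this condition with probability at most $e^{-D/8}\le M^{-2}$, by Hoeffding's inequality.

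\begin{proof}[\bf Proof of Lemma \ref{lem:bump}]
Fix a smooth function $\chi$ equal to $1$ on $[0,1/20]$ and to $0$ on $[1/10,\infty)$. We shall choose an even integer $p$ and points with $\|y_i-y_j\|_p\ge1/4$, and set $\chi_i(y)=\chi(\|y-y_i\|_p)$. These functions have disjoint compact supports.

For $s\le2$, take $D=M$, let $4y_i$ be the $i$th coordinate vector, and let $p$ be the least even integer with $p\ge\log M$. Then $\|h\|_p\le e\|h\|_\infty$. The function $r(y)=\|y\|_p$ satisfies, for $y\ne0$,
\[
|Dr(y)h|\le\|h\|_p,\qquad0\le D^2r(y)(h,h)\le(p-1)\|h\|_p^2/r(y).
\]
Hence $\|D^j\chi_i\|\le CR_j$ for $j\le2$, relative to the supremum norm, with $R_0=R_1=1$ and $R_2=p$.

For $s>2$, take $p=2$ and $D=\lceil16\log M\rceil$. Choose the $y_i$ in $\{\pm1/(4\sqrt D)\}^D$ at pairwise Hamming distance at least $D/4$. Since $\|h\|_2\le\sqrt D\|h\|_\infty$, we have $\|D^j\chi_i\|\le C_jR_j$ with $R_j=D^{j/2}$.

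Write $s=k+\alpha$. In both cases, disjointness of the supports and the product rule give $\|D^j\Psi\|\le C_sR_j$ for $j\le k+1$. Interpolating between the last two bounds shows that the $C^s$ norm is at most $C_sR_k^{1-\alpha}R_{k+1}^\alpha\le C_s(\log M)^{\theta(s)}$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
(i) Suppose first that $\dim\HK<\infty$. By Lemmas \ref{lem:gauss} and \ref{lem:jackson}, $F$ is within $C_sm^{-\theta(s)}$ of an $(m,C_se^m)$-surrogate. Lemma \ref{lem:net} with $\eta=m^{-\theta(s)}$ gives a network in $\cG_N$ with error $C_sm^{-\theta(s)}$, provided that $N\ge e^{C_s'm}$. Take $m=\lfloor(\log N)/C_s'\rfloor$. If this is zero, the zero network suffices.

In general, let $(\phi_j)$ be an orthonormal basis of $\HK$ and put $K_J=\sum_{j\le J}\phi_j\otimes\phi_j$. By Dini's theorem, $\delta_J^2=\sup_x\sum_{j>J}\phi_j(x)^2$ tends to zero. Every $f\in\cK$ is within uniform distance $\delta_J$ of the unit ball for $K_J$. The map $F$ is $1$-Lipschitz, and every element of $\cG_N$ is $N^2$-Lipschitz. The network constructed for $K_J$ therefore has error at most $C_s(\log N)^{-\theta(s)}+(1+N^2)\delta_J$ on $\cK$. Choose $J$ large.

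(ii) Let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<\rho\}$. Let $\chi$ be the conformal map of the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it has real Taylor coefficients, and $r=\chi^{-1}(1)\in(0,1)$ depends only on $\rho$.

For $f\in\cK$, the function $w\mapsto F(\chi(w)f)=\sum_lB_l(f)w^l$ is holomorphic and bounded by $1$ on the disc. Thus $\|B_l(f)\|\le1$, and $G(f)=\sum_{l\le m}B_l(f)r^l$ satisfies
\[
\|F-G\|_\cK\le r^m/(1-r).
\]
The function $\chi^k$ vanishes to order $k$ at $0$, and its Taylor coefficients are bounded by $(1+\rho)^k$. Substituting \eqref{eq:taylor} with $g=0$, we find
\[
G(f)=\sum_{k\le m}\beta_kA_k^0(f,\dots,f),\qquad|\beta_k|\le(1+\rho)^k/(1-r),
\]
with real $\beta_k$ independent of $f$. Taking real parts does not increase the error.

Apply Lemma \ref{lem:multi} to an orthonormal basis of $\HK$, with $\delta=1$. For (S1), take $e_f=(\sqrt{m^k/k!}\,f^{\otimes k})_{k\ge0}$ in $\bigoplus_k\HK^{\otimes k}$. Since $k!\le m^k$ for $k\le m$, \eqref{eq:HS} gives $G(f)=Te_f$ with
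\[
\|T\|_{\HS}^2\le\sum_{k\le m}\beta_k^2(2e/\rho)^{2k}\le C_\rho^m.
\]
For (S2), use \eqref{eq:multiLip} and average the $m$ measures belonging to $A_1^0,\dots,A_m^0$. Hence $G$ is an $(m,C_\rho^m)$-surrogate. Lemma \ref{lem:net} with $\eta=r^m$ gives error $C_\rho r^m$ whenever $N\ge e^{C_\rho'm}$. Choose $m$ as in (i).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:bump} with $M=2N$, and put $M'=D+M\le CN$. For a suitable $C_\ell$ we have $d\ge16\max\{1,\ell^2\}\log M'$. Choose a set $\bar u$ of $M'$ vertices of $[0,1]^d$ at pairwise Hamming distance at least $d/4$. Its Gram matrix has unit diagonal and off-diagonal entries at most $e^{-d/(8\ell^2)}\le(M')^{-2}$. Its least eigenvalue is therefore at least $1/2$. The minimal-norm interpolation map $\mathcal I:\RR^{D+M}\to\HK$ is linear and has norm at most $\sqrt2$.

Define $F(f)=\gamma\Psi(f(\bar u))$ with $\gamma=c_s(\log M)^{-\theta(s)}$. For small $c_s$ we have $F\in\cF_s$ and $\gamma\le1$.

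Given $L$, let $\Pi$ be the orthogonal projection of $\RR^M$ onto $\{x:L\mathcal I(0,x)=0\}$. Its trace is at least $M/2$, so $\Pi_{ii}\ge1/2$ for some $i$. Let $x$ be one quarter of the $i$th column of $\Pi$. Then $\|x\|_2\le1/4$ and $x_i\ge1/8$. The functions $f_\pm=\mathcal I(y_i,\pm x)$ belong to $\cK$ and satisfy $Lf_+=Lf_-$, while $F(f_\pm)=\pm\gamma x_i$. Every $G$ thus has error at least $\gamma/8$ at one of them.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hol}]
Part (i) is contained in Lemma \ref{lem:feat}. In the other parts we may use a fixed multiple of $N$ sensors or dimensions, since rescaling $N$ only changes $C$.

(ii) We use the following consequence of Dolbeault, Krieg and Ullrich \cite[Theorem 1]{dku}. There is an absolute $c_0\in\NN$ such that, for a separable RKHS with kernel $K_0$ and $\int K_0(x,x)\,d\mu\le\tau^2$, $\tau>0$, one can choose $c_0N$ points for which every element $h$ of the unit ball vanishing at them satisfies $\|h\|_{L^2(\mu)}\le2\tau/\sqrt N$.

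First choose $N$ sensors with power function at most $CN^{-a}$. The functions in $\HK$ that vanish there form an RKHS with $K_0(x,x)\le CN^{-2a}$. Add the $c_0N$ points just described, for the measure in (i), and call the union $\bar t$. For $f\in\cK$, both $P_{\bar t}f$ and $f-P_{\bar t}f$ lie in $\cK$, and the latter vanishes on $\bar t$. Hence $\|f-P_{\bar t}f\|_{L^2(\mu)}\le CN^{-a-1/2}$, and (i) gives the claim.

(iii) Write $F=T\varphi$ as in Lemma \ref{lem:feat}. Let $\Pi$ project $\cY$ onto the span of the first $N$ columns of $T$ and its $N$ leading left singular vectors. Then $(I-\Pi)T$ vanishes on the first $N$ coordinates and has norm at most $\|T\|_{\HS}/\sqrt N$. By \eqref{eq:tail},
\[
\|F-\Pi F\|_\cK\le CN^{-b-1/2}.
\]
Theorem \ref{thm:upper}(ii) gives a network $\widehat G$ with at most $CN^C$ neurons and error at most $N^{-a-1/2}$. All point values of $P_{\bar t}f$ are linear functions of $f(\bar t)$. Thus $f\mapsto\Pi\widehat G(P_{\bar t}f)$ is a network of the stated form. Its error is at most $\|F-\Pi F\|_\cK+\|F-F\circ P_{\bar t}\|_\cK+\|F-\widehat G\|_\cK$.
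\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:erm}]
For independent random signs $\varepsilon_i$ and any $f_1,\dots,f_n\in\cK$,
\[
\EE\sup_{t\in\cX}\Big|\frac1n\sum_i\varepsilon_if_i(t)\Big|\le\EE\Big\|\frac1n\sum_i\varepsilon_if_i\Big\|_K\le n^{-1/2}.
\]
The affine maps $w\cdot f(\bar t)+b$ with $\|w\|_1+|b|\le N$ and arbitrary sensors therefore have Rademacher average at most $2N/\sqrt n$. Both activations are $1$-Lipschitz and vanish at $0$. The contraction inequality \cite[Theorem 4.12]{lt} and the bound on $\sum_i|c_i|$ show that $\cG_N$ has Rademacher average at most $4N^2/\sqrt n$. The clipped squared loss is $4$-Lipschitz. Symmetrization and a second contraction yield
\[
\mathcal R_\pi(\widehat F_n)\le\inf_{G\in\cG_N}\|F_\pi-G\|_\cK^2+CN^2/\sqrt n.
\]
The last term is $O(n^{-1/4})$, so the upper bounds follow from Theorem \ref{thm:upper}. For $s\le1$ the bound is trivial.

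For the lower bound, use the construction in the proof of Theorem \ref{thm:lower} with $M=2n$. Let $f$ be uniform on the functions $\mathcal I(y_i,0)$, and let $y(f)$ denote the first $D$ entries of $f(\bar u)$. For $\varepsilon\in\{\pm1\}^M$, the functional $F_\varepsilon(f)=\gamma\Psi(y(f),\varepsilon)$ belongs to $\cF_s$ and takes the value $\gamma\varepsilon_i$ at the $i$th input. Set $Y=F_\varepsilon(f)$ and draw $\varepsilon$ uniformly. At least half of the inputs are absent from the sample, and their signs remain uniform given the data. The average risk is therefore at least $\gamma^2/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:holstat}]
(i) Use least squares over $\{\langle w,\varphi(\cdot)\rangle:\|w\|_2\le C\}$, with $\varphi$ and $C$ from Lemma \ref{lem:feat}. This class is convex and uniformly bounded, and it contains $F_\pi$. For such a class, the risk is $O(r^*+1/n)$, where $r^*$ is the fixed point of a sub-root upper bound for the Rademacher average of the differences $G-F_\pi$ with squared $L^2(\pi_\cK)$ norm at most $r$ \cite[Corollary 5.3]{bbm}.

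Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\EE[\varphi(f)\otimes\varphi(f)]$. By \eqref{eq:tail} and the variational characterization of eigenvalue sums, $\sum_{j>N}\lambda_j\le CN^{-2b}$. Split $\ell^2$ into the span of the first $N$ eigenvectors and its complement. Cauchy--Schwarz on each part bounds the local Rademacher average by
\[
\sqrt{rN/n}+CN^{-b}/\sqrt n.
\]
Hence $r^*\le C(N/n+N^{-b}/\sqrt n)$. Take $N=\lceil n^{1/(2b+2)}\rceil$.

(ii) The upper bound follows from (i) by letting $b$ increase to $a=r/d-1/2$. For the lower bound fix $k\in\NN$. Constants may now depend on $k,K,\rho$.

For $m\in\NN$, place $km$ dilated smooth bumps $h_{l,j}$, $l\le k$, $j\le m$, in disjoint subcubes with side of order $m^{-1/d}$ and centers $x_{l,j}$. By scaling we can arrange that $\|h_{l,j}\|_K\le1/k$ and $h_{l,j}(x_{l,j})=cm^{-a}$. Let the input be uniform on the $Q=m^k$ functions
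\[
f_\nu=\sum_{l\le k}h_{l,\nu_l}\in\cK,\qquad\nu\in\{1,\dots,m\}^k.
\]
For signs $\varepsilon=(\varepsilon_\nu)$, define
\[
F_\varepsilon(f)=c_1m^{-(k+1)/2}\sum_\nu\varepsilon_\nu\prod_{l\le k}f(x_{l,\nu_l}).
\]

We use the Kahane--Salem--Zygmund argument \cite{kahane}. Draw $\varepsilon$ uniformly. Apply Hoeffding's inequality to each of the $2^{km}$ assignments $f(x_{l,j})=\pm1$. With probability at least $0.99$, the sum over $\nu$ has modulus at most $Cm^{(k+1)/2}$ for all of them. By multilinearity, the same bound holds for complex values of modulus at most $1+\rho$, with an extra factor $(2+2\rho)^k$. For small $c_1$, at least $99\%$ of the $F_\varepsilon$ therefore belong to $\cA_\rho$. Moreover,
\[
F_\varepsilon(f_\nu)=\gamma\varepsilon_\nu,\qquad\gamma=c_2Q^{-\alpha},\qquad\alpha=\frac rd+\frac1{2k},
\]
and we may assume that $c_2\le1/3$.

Let $Y\in\{\pm1\}$ have conditional mean $F_\varepsilon(f)$, and take the least $m$ with $Q^{2\alpha+1}\ge n$. If two sign patterns differ in one place, the Kullback--Leibler divergence between their sample laws is
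\[
\frac nQ\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}Q\le\frac13.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(u-\gamma)^2+(u+\gamma)^2\ge2\gamma^2$, every estimator has risk at least $\gamma^2/2$ on average over all patterns.

We may clip the estimator to $[-\gamma,\gamma]$, which does not increase its risk under any of these laws. The patterns outside $\cA_\rho$ then contribute at most $0.04\gamma^2$ to the average. Some pattern in $\cA_\rho$ therefore has risk at least $0.4\gamma^2\ge cn^{-2\alpha/(2\alpha+1)}$. Letting $k\to\infty$ completes the proof.
\end{proof}

\end{document}
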